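# Learning-Augmented Facility Location in Normed Spaces: An Impossibility Theorem for Some Norms Arbitrarily Close to $\ell_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategyproof (SP) mechanisms that locate one facility in a normed space, given a prediction of the location minimizing the $L_p$-norm social cost. On the line, and under the Manhattan norm $\ell_1$ in any fixed dimension, generalized medians achieve consistency arbitrarily close to 1 with bounded robustness. We show that, in high dimension, an arbitrarily small change of the norm can make this impossible, even for randomized mechanisms that are only SP in expectation.

For every $n\ge4$ and $\eta>0$, there is a finite-dimensional, smooth, strictly convex norm within a factor $1+\eta$ of $\ell_1$ with the following property. In every unanimous SP mechanism for $n$ agents, three agents can make the expected cost of all the others arbitrarily large, although those others report the same point. Consequently, for $n\ge7$ there is an $\varepsilon>0$ such that no SP mechanism with bounded robustness is $(1+\varepsilon)$-consistent in this space, for any $p\in[1,\infty]$. For each fixed $p>1$, four agents suffice. The dimension and $\varepsilon$ come from a compactness argument and are not explicit. In contrast, near-perfect consistency with bounded robustness is attainable in every normed plane for every finite $p$, and a single dissenting agent can be neutralized under every norm.

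## 1 Introduction

Facility location is the basic model of approximate mechanism design without money [16]. Agents report their preferred locations, and a planner places a facility so as to approximately minimize an aggregate of their distances to it. The mechanism must be strategyproof (SP), so that no agent gains by lying.

On the line, generalized medians are SP [15], and they remain SP under every $\ell_q$ distance when applied coordinate by coordinate. They also let a large majority overrule a few dissenters. Random dictatorship is SP in every space, but it lacks this second property: one distant report makes everyone's expected cost large.

**Learning-Augmented Mechanisms.** In the model of [1, 19], the planner also receives a prediction of the optimal location. *Consistency* is the approximation ratio when the prediction is correct, and *robustness* is the ratio under arbitrary predictions. Chan, Lin, and Wang [4] determined the deterministic trade-off on the line for the $L_p$-norm social cost, $1<p<\infty$. Their optimal pairs of consistency $\alpha$ and robustness $\beta$ satisfy
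$$\alpha^{-p/(p-1)}+\beta^{-p/(p-1)}=1.$$
In particular, the line admits *near-perfect consistency*: for every $\varepsilon>0$, some SP mechanism is $(1+\varepsilon)$-consistent and has bounded robustness. Their mechanism leaves the prediction only when a supermajority agrees. They ask how their results extend to richer spaces.

Chen, Gravin, and Im [7] asked how to use predictions in general metric spaces. For the total cost, and given an estimate of the agents' average distance to the prediction, they obtain near-perfect consistency in equilibrium. Their mechanism is not SP.

Normed spaces are a favorable setting in which to seek an SP mechanism. Costs are convex, and the mechanism can average and extrapolate reports. This paper asks whether randomization can replace the supermajority rule in every normed space. The answer is no.

### 1.1 Our Contributions

**Lower Bound: Three Agents Can Move the Facility.** For every $n\ge4$, we find norms arbitrarily close to $\ell_1$ under which no unanimous SP mechanism can overrule three agents (Theorem 3). If the other $n-3$ agents report a common point, some three agents can make the expected distance of the facility from that point arbitrarily large. Under $\ell_1$ itself, the coordinate-wise median overrules any minority. The theorem covers all randomized mechanisms that are SP in expectation. It assumes no anonymity, continuity, invariance, or restriction on the support.

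**Lower Bound: No Near-Perfect Consistency.** In the same spaces, every SP mechanism with bounded robustness has consistency bounded away from 1 (Theorem 4). For $n\ge7$, one gap works for all $p\in[1,\infty]$. For a fixed $p>1$, it suffices that $n\ge4$, since a single agent can then make the prediction optimal.

**Upper Bounds.** Two elementary results delimit the lower bounds. For finite $p$, near-perfect consistency is attainable under every $\ell_q$ norm and in every normed plane (Theorem 1). Under every norm, a unanimous SP mechanism can overrule one agent when all the others are at the prediction (Theorem 2).

**Technique and Scope.** The main step is a self-improvement argument. If $j-1\ge3$ agents in general position can be overruled in all spaces of a suitable class, then so can $j$ agents. Iterating contradicts unanimity. The argument gives no explicit dimension or gap. The space depends on $n$, although it also serves for all multiples of $n$, with the three agents replaced by three groups.

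### 1.2 Additional Related Work

**Predictions and Higher Dimensions.** Median-based mechanisms with predictions are analyzed in [1, 3, 5, 11], and $L_p$-norm social costs beyond the line in [6, 12]. Balkanski et al. [2] prove randomized lower bounds for the maximum cost on the line and in the Euclidean plane. Those bounds constrain the trade-off in spaces where perfect consistency with bounded robustness remains attainable. Without predictions, centroid random dictatorship is a $(2-1/n)$-approximation in every normed space [6].

**Impossibility Theorems.** Schummer and Vohra [17] prove dictatorship results for deterministic rules on networks with cycles. Tang et al. [18] characterize group-strategyproof mechanisms in strictly convex spaces. Gibbard [10] and Hylland [13] treat randomized rules on unrestricted preference domains. These results do not cover individual strategyproofness in expectation with distance costs.

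**Outliers.** The geometric median resists outliers but is not SP [9]. Deligkas et al. [8] study SP facility location with outliers on the line. Corollary 1 shows that under some norms strategyproofness and unanimity exclude resistance to outliers, measured in expected cost.

## 2 Preliminaries

Let $X=(\mathbb R^d,\|\cdot\|)$ and $N=\{1,\dots,n\}$. The norm is *smooth* if it is differentiable away from $0$. It is *strictly convex* if $\|x+y\|=\|x\|+\|y\|$ with $x\ne0$ forces $y$ to be a nonnegative multiple of $x$.

For a profile $\mathbf x\in X^n$, the social cost $\mathrm{SC}_p(\mathbf x,y)$ is the $p$-norm of the vector $(\|x_i-y\|)_{i\in N}$. Its minimum over $y$ is $\mathrm{OPT}_p(\mathbf x)$.

A mechanism maps a profile and a prediction $\pi\in X$ to an integrable random point $f(\mathbf x,\pi)$. We omit $\pi$ when it is fixed. An agent at $z$ has cost $\mathbb E\|z-f(\mathbf x,\pi)\|$. The mechanism is:

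- *SP* if, for every prediction and all reports of the others, the truth minimizes each agent's cost;
- *unanimous* if it returns $z$ whenever all agents report $z$;
- *$\alpha$-consistent* if $\mathbb E\,\mathrm{SC}_p(\mathbf x,f(\mathbf x,\pi))\le\alpha\,\mathrm{OPT}_p(\mathbf x)$ whenever $\pi$ is optimal for $\mathbf x$;
- *$\beta$-robust* if this inequality holds with factor $\beta$ for every $\pi$.

Bounded robustness implies unanimity, because a unanimous profile has optimal cost zero. We use the following fact, known as partial group strategyproofness [14].

**Observation 1.** *In an SP mechanism, agents with the same true location cannot gain by misreporting jointly.*

Indeed, switching their reports to the truth one at a time never increases their common cost.

## 3 Upper Bounds

The proofs for this section appear in Appendix A.

### 3.1 Norms with a Monotone Basis

Call a basis *monotone* if setting a coordinate to zero never increases the norm. The standard basis is monotone for every $\ell_q$ norm. Every normed plane has a monotone basis, since Auerbach's lemma gives a basis of unit vectors whose coordinate functionals have norm one. We apply the generalized median of [1, 4] in such a basis.

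**Mechanism 1.** *Fix $0<\delta<1/(2d)$ and let $k=\lfloor\delta n\rfloor+1$. In each coordinate, project $\pi$ onto the interval between the $k$-th smallest and the $k$-th largest report.*

**Theorem 1.** *In a monotone basis, for $1\le p<\infty$, Mechanism 1 is SP, $\big(1+(\frac{d\delta}{1-d\delta})^{1/p}\big)$-consistent, and $(1+d\delta^{-1/p})$-robust.*

### 3.2 Arbitrary Norms

The next mechanism applies the weights of the Harmonic mechanism [7] to only two agents.

**Mechanism 2.** *Choose two distinct agents uniformly at random. Let their reports be $x,x'$, and put $r=\|x-\pi\|$ and $r'=\|x'-\pi\|$. If $\|x-x'\|=r+r'$, return $\pi$. Otherwise, return $x$ with probability $r'/(r+r')$ and $x'$ with the remaining probability.*

**Theorem 2.** *For every norm and $n\ge2$, Mechanism 2 is unanimous and SP, and it returns $\pi$ whenever at least $n-1$ agents report $\pi$. For $n=2$, it is $1$-consistent and $2^{1-1/p}$-robust for every $p\in[1,\infty]$.*

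## 4 Lower Bounds

**Theorem 3.** *For every $n\ge4$ and $\eta>0$, there are a dimension $d$, a constant $\kappa>0$, and a smooth, strictly convex norm on $\mathbb R^d$ satisfying*
$$(1+\eta)^{-1}\|y\|_1\le\|y\|\le(1+\eta)\|y\|_1$$
*with the following property. Let $f$ be any unanimous randomized SP mechanism for $n$ agents, with any fixed prediction. For every point $o$ and every $\lambda>0$, some profile $\mathbf x$ has at least $n-3$ agents at $o$, has the others within distance $\lambda$ of $o$, and satisfies*
$$\mathbb E\|f(\mathbf x)-o\|\ge\kappa\lambda .$$
*Every norm on $\mathbb R^d$ sufficiently close to this one also has this property.*

**Theorem 4.** *The space constructed for Theorem 3 also satisfies the following.*

1. *If $n\ge7$, there is an $\varepsilon>0$ such that, for every $p\in[1,\infty]$, no unanimous randomized SP mechanism for $n$ agents is $(1+\varepsilon)$-consistent.*
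2. *If $n\ge4$ and $p\in(1,\infty]$, the same holds with an $\varepsilon>0$ that may depend on $p$.*

*Both statements remain true, with the same space and $\varepsilon$, when the number of agents is any multiple of $n$.*

### 4.1 Reduction to Mechanisms with Fees

Fix $n\ge4$ and $\eta>0$. Let $\mathcal X$ be the class of smooth, strictly convex spaces $(\mathbb R^d,\|\cdot\|)$, of any dimension, with $\gamma^{-1}\|\cdot\|_1\le\|\cdot\|\le\gamma\|\cdot\|_1$ for some $\gamma<1+\eta$.

We will take limits of mechanisms. A vanishing probability of a very distant facility then becomes a cost common to all agents, a form of money burning [20]. We therefore enlarge the class of mechanisms.

Let $S\subset X$ be finite, with $0\in S$. A *fee mechanism on $S$* assigns to each profile in $S^n$ an *outcome* $(Y,\varphi)$. Here $Y$ is an integrable random point of $X$ and $\varphi\ge0$ is a number. An agent at $z$ has cost $\mathbb E\|z-Y\|+\varphi$. Strategyproofness is defined as before, and unanimity means zero cost at unanimous profiles. Observation 1 still holds.

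Write $u_z(y)=\|z\|-\|z-y\|$. Define the *displacement* of an outcome and the *gain* of $z$ by
$$D=\mathbb E\|Y\|+\varphi,\qquad U_z=\mathbb E\,u_z(Y)-\varphi=\mathbb E\big[u_z(Y)+\|Y\|\big]-D .$$
The gain is the cost saved relative to a facility at $0$. The triangle inequality gives
$$-D\le U_z\le\min\{D,\;2\|z\|-D\}.\tag{1}$$
An outcome is *null* if $D=0$. All gains from a null outcome are zero.

**Observation 2.** *A unanimous SP fee mechanism satisfies $D(\mathbf x)\le2\sum_i\|x_i\|$.*

To see this, start at $(0,\dots,0)$ and move the agents one at a time. When agent $i$ moves, SP and (1) give $2\|x_i\|-D_{\rm new}\ge-D_{\rm old}$.

**Observation 3.** *Suppose $D_m\to D<\infty$ and $\limsup_m\mathbb E\|Y_m\|\le D$. Along a subsequence, $Y_m$ converges in distribution to some $Y$ with $\varphi:=D-\mathbb E\|Y\|\ge0$. Along this subsequence, $\mathbb E[u_z(Y_m)+\|Y_m\|]-D_m$ converges to the gain of $z$ from $(Y,\varphi)$.*

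This follows from tightness, Fatou's lemma, and the fact that $u_z+\|\cdot\|$ is bounded and continuous.

An agent is *active* if her report is nonzero. A profile is *generic* if at most one pair of active agents has linearly dependent reports. Consider the following statement.

> $\mathrm{Null}(j)$: For every $X\in\mathcal X$ and every finite $S\subset X$ containing $0$, some unanimous SP fee mechanism on $S$ is null on all generic profiles with at most $j$ active agents.

**Proposition 1.** *$\mathrm{Null}(n)$ is false.*

*Proof.* Take $\mathbb R^2$ with the $\ell_q$ norm, where $q>1$ is close enough to $1$ that this space belongs to $\mathcal X$. Choose a unit vector $c$ and pairwise linearly independent points $x_1,\dots,x_n$ within distance $1/(4n)$ of $c$. Let $S=\{0,c,x_1,\dots,x_n\}$.

Start at $(c,\dots,c)$ and move each agent $i$ to $x_i$ in turn. By SP, the move does not increase the cost at $x_i$, so it increases the cost at $c$ by at most $1/(2n)$. The final profile is generic, and its cost at $c$ is at most $1/2$. A null outcome would have cost $1$ there. □

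**Proposition 2.** *For $4\le j\le n$, $\mathrm{Null}(j-1)$ implies $\mathrm{Null}(j)$.*

We prove Proposition 2 in Section 4.3. It implies the main theorem as follows.

*Proof of Theorem 3.* By the two propositions, $\mathrm{Null}(3)$ fails for some $X\in\mathcal X$ and some $S$. We claim that some $\kappa_0\in(0,1]$ has the following property.

> $(*)$ Under any norm within a factor $1+\kappa_0$ of the norm of $X$, every unanimous SP mechanism has $\mathbb E\|f(\mathbf x)\|\ge\kappa_0$ at some $\mathbf x\in S^n$ with at most three active agents.

Otherwise, take a counterexample $f_m$ for each $\kappa_0=1/m$. By Observation 2, the displacements on $S^n$ are uniformly bounded. Measuring costs in the norm of $X$ therefore changes them by $O(1/m)$. Observation 3 gives a limiting fee mechanism on $S$. It is unanimous, SP, and null whenever at most three agents are active. This contradicts the choice of $X$ and $S$.

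Let $R=\max_{z\in S}\|z\|$ and $t=\lambda/(2R)$. Apply $(*)$ to the mechanism
$$\mathbf x\mapsto\big(f(o+tx_1,\dots,o+tx_n)-o\big)/t.$$
This proves the theorem with $\kappa=\kappa_0/(2R)$. □

### 4.2 Auxiliary Lemmas

A *valuation* on a normed space is a concave, $1$-Lipschitz function $v$ such that $v(0)=0$ and $v+\|\cdot\|$ is bounded. Each $u_z$ is a valuation.

The first lemma turns weak approval by two agents into strict approval by one valuation.

**Lemma 1.** *Let $x,x'$ be linearly independent points of a strictly convex space, and put*
$$\ell=\tfrac12(u_{2x}+u_{2x'}),\qquad\psi=\ell+\|\cdot\|,\qquad M=2\|x\|+2\|x'\|.$$
*Then $\ell$ is a valuation and $0\le\psi(y)\le\min\{M,2\|y\|\}$. Every outcome with $D>0$ and $U_x,U_{x'}\ge0$ satisfies $\mathbb E\,\psi(Y)>D$.*

*Proof.* The first assertions follow from the triangle inequality. We also have $\|2x-y\|\le\|x\|+\|x-y\|$, so $u_{2x}(y)\ge u_x(y)$. By strict convexity, equality requires $y\in\mathrm{span}(x)$. The same holds for $x'$. Hence $\ell>\frac12(u_x+u_{x'})$ everywhere except at $0$, where both sides vanish.

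If $Y=0$ almost surely, then $U_x\ge0$ forces $\varphi=0$, contradicting $D>0$. Thus
$$\mathbb E\,\psi(Y)-D=\mathbb E\,\ell(Y)-\varphi>\tfrac12(U_x+U_{x'})\ge0.\qquad\square$$

The second lemma realizes arbitrary valuations by distant agents, in a space that is almost an $\ell_1$-sum. Agents placed in the same added block receive almost the same benefit from that block, even when their valuations differ. The proof is in Appendix B.

**Lemma 2.** *Let $W$ be a finite-dimensional normed space, $S'\subset W$ a finite set, and $\mathcal V$ a finite set of valuations on $W$. Let $\Gamma$ be a finite group of linear isometries of $W$ that permutes $\mathcal V$, and let $0<\delta<1$. Put $H=W\times(\mathbb R^{2|\mathcal V|})^n$. There are a smooth, strictly convex norm on $H$, continuous functions $b_1,\dots,b_n$ on $H$, and nonzero points $z_{i,v}$ supported on the $i$-th added block, for $i\in N$ and $v\in\mathcal V$, with the following properties.*

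*(a) For every $\zeta=(y,h_1,\dots,h_n)\in H$, we have $0\le b_i(\zeta)\le\|h_i\|_1$ and*
$$(1-\delta)\Big(\|y\|+\sum_i\|h_i\|_1\Big)\le\|\zeta\|\le(1+\delta)\Big(\|y\|+\sum_i\|h_i\|_1\Big).$$

*(b) For every such $\zeta$, every $z\in S'$, and all $i$ and $v$, up to additive error $\delta(1+\|\zeta\|)$,*
$$u_{(z,0)}(\zeta)+\|\zeta\|=u_z(y)+\|y\|,\qquad u_{z_{i,v}}(\zeta)+\|\zeta\|=v(y)+\|y\|+2b_i(\zeta).$$

*(c) The action of $\Gamma$ extends to linear isometries of $H$ that permute coordinates within each added block. Each $\tau\in\Gamma$ preserves every $b_i$ and sends $z_{i,v}$ to $z_{i,v\circ\tau^{-1}}$.*

The third lemma is the source of the contradiction. Two voters choose among infinitely many symmetric projects and pay the same price. If the supply is bounded, has a positive unit price, and neither voter can be made worse off, then strategyproofness leaves them no gain at all.

Let $\mathcal W$ be the set of finitely supported sequences with entries in $\mathbb Q\cap[0,1)$. For a nonnegative sequence $\mu$, write $\mu(\Lambda)=\sum_{k\in\Lambda}\mu_k$ and $|\mu|=\sum_k\mu_k$.

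**Lemma 3.** *Suppose each pair of reports in $\mathcal W^2$ is assigned a nonnegative sequence $\mu$ and a price $P\in\mathbb R$. A voter of type $w$ gains $\langle w,\mu\rangle-P$. Assume that:*

1. *there are constants $C$ and $\theta\in(0,1)$ with $|\mu|\le C$ and $P\ge\theta|\mu|$ at every pair;*
2. *for every report of the other voter, the truth maximizes a voter's gain, and this gain is nonnegative;*
3. *permuting finitely many coordinates of both reports in the same way permutes $\mu$ accordingly and preserves $P$.*

*Then $P\ge|\mu|$ at every pair. In particular, no type ever has positive gain.*

*Proof.* For $s\in[0,1]$, let $V(s)=\sup(s|\mu|-P)$, taken over all pairs of reports. The function $V$ is $C$-Lipschitz, and $V(s)\le0$ for $s\le\theta$.

Fix rationals $0<h<s$ with $s+h<1$, and fix $\epsilon>0$. Some pair of reports and some finite set $\Lambda_1$ satisfy $s\mu(\Lambda_1)-P\ge V(s)-\epsilon$. Switch both reports to $s\mathbf 1_{\Lambda_1}$, one at a time. By assumption 2, this inequality is preserved. By assumption 3, it also holds for a disjoint set $\Lambda_2$ of the same size, when both voters report $s\mathbf 1_{\Lambda_2}$.

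Define the types
$$w^i=s\mathbf 1_{\Lambda_1\cup\Lambda_2}+h\mathbf 1_{\Lambda_i},\qquad i=1,2.$$
Consider the reports $(s\mathbf 1_{\Lambda_1},w^2)$. At these reports, let $m_i=\mu(\Lambda_i)$ and $m=m_1+m_2$.

Voter 1 has nonnegative gain, so $sm_1\ge P$. Since $sm-P\le V(s)$, we obtain
$$m_2\le V(s)/s.$$
Voter 2 could report $s\mathbf 1_{\Lambda_1}$, and $w^2\ge s\mathbf 1_{\Lambda_1}$. Hence
$$sm+hm_2-P\ge V(s)-\epsilon.$$
The gain of type $w^1$ from this outcome is therefore
$$\begin{aligned}sm+hm_1-P&=2(sm+hm_2-P)-\big((s-h)m-P\big)-3hm_2\\&\ge2V(s)-V(s-h)-3hV(s)/s-2\epsilon.\end{aligned}$$

At the reports $(w^1,w^2)$, voter 1 can obtain this outcome by deviating. Her truthful gain thus obeys the same lower bound, and so does that of voter 2 by the symmetric argument. The average of their two gains is $(s+h/2)\mu(\Lambda_1\cup\Lambda_2)-P$, which is at most $V(s+h/2)$. Letting $\epsilon\to0$ gives
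$$V(s+h/2)-V(s)\ge V(s)-V(s-h)-3hV(s)/s.$$

By continuity, this holds for real $s$ and $h$ in the same range. Wherever $V$ is differentiable, dividing by $h$ and letting $h\to0$ yields
$$V'(s)\le6V(s)/s.$$
Thus the locally Lipschitz function $V(s)/s^6$ is nonincreasing on $(0,1)$. Since $V(\theta)\le0$, continuity gives $V(1)\le0$. □

### 4.3 The Inductive Step

*Proof of Proposition 2.* Assume $\mathrm{Null}(j-1)$. Fix $X\in\mathcal X$ and a finite $S\subset X$ containing $0$. We obtain the required mechanism on $S$ as a limit of mechanisms on larger spaces.

**Step 1: The larger spaces.** Let $W_m=X^m$, with norm $\|y\|=\sum_k\|y_k\|$. For each linearly independent pair in $S$, take $\psi$ and $M$ from Lemma 1 and define
$$v_w(y)=\sum_{k=1}^m w_k\psi(y_k)-\|y\|,\qquad \bar v_s(y)=s\min\Big\{M,\sum_{k=1}^m\psi(y_k)\Big\}-\|y\|.$$
Here $s$ and the $w_k$ range over the multiples of $1/m!$ in $[0,1)$.

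These functions are valuations. Indeed, $w_k\psi-\|\cdot\|=w_k\ell-(1-w_k)\|\cdot\|$ is concave and $1$-Lipschitz, and $\bar v_s$ is the minimum of $v_{(s,\dots,s)}$ and $sM-\|\cdot\|$. Let $\mathcal V_m$ be the set of all of them.

Apply Lemma 2 to $W_m$ and $\mathcal V_m$. Take $S'$ to be the union of the $m$ copies of $S$, and $\Gamma$ to be the group permuting the factors. Choose $\delta_m\to0$ small enough that the resulting space $H_m$ belongs to $\mathcal X$. Let $S_m\subset H_m$ consist of $S'$ and all the points $z_{i,v}$.

By $\mathrm{Null}(j-1)$, there is a unanimous SP fee mechanism $f_m$ on $S_m$ that is null on generic profiles with at most $j-1$ active agents. Replace $f_m(\mathbf x)$ by the uniform mixture of $\tau^{-1}f_m(\tau\mathbf x)$ over $\tau\in\Gamma$, averaging the fees. This preserves those properties and makes $f_m$ equivariant under $\Gamma$.

At a generic profile with $j$ active agents, each active agent can force a null outcome by reporting $0$. Hence:

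> **(Veto)** Under $f_m$, every active agent at a generic profile with $j$ active agents has nonnegative gain.

**Step 2: The limit.** Identify $S$ with its copy in the first factor. Call $z_{i,\bar v_s}$ the *guard* $(i,s)$, and call $z_{1,v_w}$ the *voter* $w$. We suppress the pair that defines $\psi$. Each point of $S$, each guard with rational $s$, and each voter $w\in\mathcal W$ names a point of $S_m$ for all large $m$. There are countably many profiles of such names.

For such a profile, let $Z_m$ be the random facility under $f_m$. Let $Y_{m,1},\dots,Y_{m,m}$ be its components in $X^m$, and let $D_m$ be the displacement. Call the profile *bounded* if $\sup_mD_m<\infty$.

By a diagonal argument, pass to a subsequence along which, for every bounded profile, $Y_{m,1}$ converges in distribution to some $Y$ and the following limits exist:
$$D=\lim D_m,\qquad\rho=\lim\mathbb E\sum_k\|Y_{m,k}\|,\qquad b_i=\lim\mathbb E\,b_i(Z_m),$$
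$$\mu_k=\lim\mathbb E\,\psi(Y_{m,k}),\qquad\bar\mu=\lim\mathbb E\min\Big\{M,\sum_k\psi(Y_{m,k})\Big\}.$$
Lemma 2(a) and the bounds on $\psi$ give
$$b_i\ge0,\qquad\rho+\sum_ib_i\le D,\qquad|\mu|\le2\rho,\qquad\mu_1\le\bar\mu\le\min\{M,2\rho\}.\tag{2}$$

Put $\varphi=D-\mathbb E\|Y\|\ge0$, and note that $\mu_1=\mathbb E\,\psi(Y)$. On bounded profiles, the expected errors in Lemma 2(b) tend to zero. So the gain of each $z\in S$ converges to its gain from $(Y,\varphi)$. The gains of guards and voters converge to
$$U_{(i,s)}=s\bar\mu+2b_i-D,\qquad U_w=\langle w,\mu\rangle+2b_1-D.\tag{3}$$
All incentive inequalities between bounded profiles pass to the limit.

Profiles in $S^n$ are bounded by Observation 2. The outcomes $(Y,\varphi)$ therefore form a unanimous SP fee mechanism on $S$. It is null on generic profiles with at most $j-1$ active agents.

It remains to treat $j$ active agents. Suppose, for a contradiction, that a generic $\mathbf x\in S^n$ with exactly $j$ active agents has $D>0$. Rename the agents so that $1,\dots,j$ are active and $x_1,x_2$ are linearly independent. From now on, $\psi$ and $M$ are those of this pair.

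**Step 3: Turning agents into guards.** For $i=3,\dots,j$ in turn, we move agent $i$ to a guard $(i,s_i)$ while keeping $D>0$.

Every profile reached in this way is generic, because each guard occupies its own block. By (Veto), agents 1 and 2 have nonnegative gains. By (1) applied to agent 1, the profile is bounded.

Suppose the current profile has $D>0$. Lemma 1 gives $\mu_1>D$. Choose a rational $s_i\in(0,1)$ with $s_i\mu_1>D$. By (2) and (3), the guard $(i,s_i)$ has positive gain from the current outcome. By SP, its gain is still positive after agent $i$ reports it. By (1), the new profile again has $D>0$.

Let $\mathbf x^\circ$ be the profile after all these moves. It also satisfies $\mu_1>D$. Hence some voter type $w^\circ=(s^\circ,0,0,\dots)\in\mathcal W$ has
$$U_{w^\circ}(\mathbf x^\circ)>0.\tag{4}$$

**Step 4: Turning agents 1 and 2 into voters.** Keep the other agents fixed, and let agents 1 and 2 report arbitrary voters $w,w'\in\mathcal W$. These profiles are generic, since only agents 1 and 2 share a block. Thus (Veto) applies.

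These profiles are also bounded. Add the nonnegative gains of agents 1, 3 and 4 under $f_m$. Lemma 2 gives
$$0\le M\Big(2+\sum_kw_k\Big)+\frac{2D_m}{1-\delta_m}+3\delta_m(1+D_m)-3D_m,$$
which bounds $D_m$ for large $m$.

Let $s=\max\{s_3,s_4\}$. Averaging the limiting gains of guards 3 and 4, and using (2), we get
$$0\le s\bar\mu+b_3+b_4-D\le s\bar\mu-\rho-b_1.$$
Hence $\rho+b_1\le s\min\{M,2\rho\}$. Define $P=D-2b_1$. Then
$$|\mu|\le2\rho\le2M,\qquad P\ge\rho-b_1\ge2(1-s)\rho\ge(1-s)|\mu|.$$

By (3), a voter of type $w$ gains $\langle w,\mu\rangle-P$. The last display is assumption 1 of Lemma 3. Assumption 2 follows from SP and (Veto). Assumption 3 follows from equivariance, since permuting the factors fixes every guard.

Lemma 3 now says that no voter has positive gain. However, (4) and Observation 1 show that $w^\circ$ has positive gain when agents 1 and 2 both report it. This contradiction proves $\mathrm{Null}(j)$. □

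### 4.4 Consistency Analysis

*Proof of Theorem 4.* Take $X$, $S$ and $\kappa_0$ from $(*)$, and fix the prediction $\pi=0$. Consider any $\mathbf x\in S^n$ with one, two or three active agents. By moving only inactive agents, we construct a profile $\hat{\mathbf x}$ whose unique optimum is $0$.

*Case 1: $n\ge7$.* For each active agent $i$, move one inactive agent to $-x_i$. At least one agent remains at $0$.

For finite $p$, convexity gives $\|x_i-y\|^p+\|x_i+y\|^p\ge2\|x_i\|^p$. The agent at $0$ then makes $0$ the unique optimum. For $p=\infty$, strict convexity gives $\max\{\|x_i-y\|,\|x_i+y\|\}>\|x_i\|$ for $y\ne0$. Applying this to the farthest agent gives the same conclusion.

*Case 2: $n\ge4$ and $p>1$ is fixed.* For $p=\infty$, move one inactive agent to the negative of the farthest report and argue as above.

For finite $p$, the function $F=\|\cdot\|^p$ is differentiable, strictly convex and superlinear, so $\nabla F$ is onto. Move one inactive agent to a point $z$ with $\nabla F(z)=-\sum_i\nabla F(x_i)$. Then $0$ is the unique minimizer of $\sum_iF(\hat x_i-y)$.

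In both cases, define
$$\Delta(y)=\mathrm{SC}_p(\hat{\mathbf x},y)-\mathrm{SC}_p(\hat{\mathbf x},0).$$
This function is convex, vanishes at $0$, and is positive elsewhere. There are finitely many profiles $\hat{\mathbf x}$. So there are constants $c,C>0$ such that, for all of them, $\Delta\ge c$ on the sphere $\|y\|=\kappa_0/2$ and $\mathrm{OPT}_p(\hat{\mathbf x})\le C$. In Case 1, these constants can be chosen independently of $p$, because $\mathrm{SC}_p$ is jointly continuous in $y$ and $1/p\in[0,1]$. Convexity now gives
$$\|y\|\le\frac{\kappa_0}{2}\Big(1+\frac{\Delta(y)}{c}\Big)\qquad\text{for all }y.\tag{5}$$

Let $f$ be unanimous and SP, and let $\mathbf x$ be the profile supplied by $(*)$. By unanimity, it has an active agent. Applying Observation 1 to the inactive agents gives
$$\mathbb E\|f(\hat{\mathbf x})\|\ge\mathbb E\|f(\mathbf x)\|\ge\kappa_0.$$
By (5), $\mathbb E\,\Delta(f(\hat{\mathbf x}))\ge c$. The prediction is correct for $\hat{\mathbf x}$, so the consistency of $f$ is at least $1+c/C$. Take $\varepsilon=c/(2C)$.

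Finally, a mechanism for $kn$ agents induces one for $n$ agents by repeating each report $k$ times. This preserves unanimity and the consistency guarantee, and it preserves SP by Observation 1. □

The same repetition, applied to Theorem 3 with $n_0\ge3/\delta$ agents and $\lambda\to\infty$, gives the following.

**Corollary 1.** *For all $\delta\in(0,1/2)$ and $\eta>0$, there are an integer $n_0$ and a finite-dimensional norm within a factor $1+\eta$ of $\ell_1$ with the following property. For every multiple $n$ of $n_0$, every unanimous randomized SP mechanism for $n$ agents, and every point $o$, some set of at most $\delta n$ agents can make the expected cost of the others arbitrarily large, while those others are all located at $o$ and report truthfully.*

## 5 Conclusions

Near-perfect consistency on the line rests on the ability to overrule a minority. We showed that, for some norms arbitrarily close to $\ell_1$, no unanimous SP mechanism has this ability, even with randomization. Under these norms, bounded robustness keeps consistency away from 1 for every $L_p$-norm social cost.

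Several questions remain. One dissenter can always be overruled and three sometimes cannot, but the case of two is open. The smallest dimension in which near-perfect consistency fails is unknown; for finite $p$, it is at least three by Theorem 1. The size of the consistency gap is also unknown. Finally, our construction relies on $\ell_1$-sums, so it does not decide whether the impossibility occurs arbitrarily close to the Euclidean norm.

## References

[1] P. Agrawal, E. Balkanski, V. Gkatzelis, T. Ou, and X. Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. In *EC*, 2022.

[2] E. Balkanski, V. Gkatzelis, and G. Shahkarami. Randomized strategic facility location with predictions. In *NeurIPS*, 2024.

[3] Z. Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.

[4] H. Chan, J. Lin, and C. Wang. Learning-augmented mechanism design for facility location under $L_p$-norm social costs. In *NeurIPS*, 2026.

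[5] H. Chan, J. Lin, and C. Wang. Learning-augmented strategyproof facility location in $\mathbb R^d$ with $\ell_p$ distances. arXiv:2609.12829, 2026.

[6] H. Chan, J. Lin, and C. Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.

[7] Q. Chen, N. Gravin, and S. Im. Strategic facility location via predictions. In *WINE*, 2024. arXiv:2410.07497.

[8] A. Deligkas, E. Eiben, S. Klumper, G. Schäfer, and A. Tsikiridis. Mechanism design with outliers and predictions. arXiv:2509.09561, 2025.

[9] E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, and L.-N. Hoang. On the strategyproofness of the geometric median. In *AISTATS*, 2023.

[10] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3), 1977.

[11] N. Gravin and J. Jia. Approximation guarantees of median mechanism in $\mathbb R^d$. In *STOC*, 2025.

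[12] J. Hastings. Strategic facility location with $p$-norm social costs. arXiv:2606.12187, 2026.

[13] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[14] P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *EC*, 2010.

[15] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4), 1980.

[16] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.

[17] J. Schummer and R. V. Vohra. Strategy-proof location on a network. *Journal of Economic Theory*, 104(2), 2002.

[18] P. Tang, D. Yu, and S. Zhao. Characterization of group-strategyproof mechanisms for facility location in strictly convex space. In *EC*, 2020.

[19] C. Xu and P. Lu. Mechanism design with predictions. In *IJCAI*, 2022.

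[20] J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *STOC*, 2008.

## A Omitted Proofs for Section 3

*Proof of Theorem 1.* Translate so that $\pi=0$, and let $y$ be the output. In a monotone basis, convexity implies that shrinking coordinates toward zero never increases the norm.

*Strategyproofness.* Fix the reports of all agents other than $i$. Each coordinate of $y$ is the projection of the corresponding coordinate of $x_i$ onto a fixed interval. For any other attainable output $y'$, each coordinate of $x_i-y$ therefore lies between $0$ and that of $x_i-y'$. Hence $\|x_i-y\|\le\|x_i-y'\|$.

*Consistency.* In each coordinate $l$, the value $y_l$ lies between $0$ and $x_{il}$ for all but at most $k-1\le\delta n$ agents. So at least $(1-d\delta)n$ agents satisfy both $\|x_i-y\|\le\|x_i\|$ and $\|y\|\le\|x_i\|$. Every other agent has cost at most $\|x_i\|+\|y\|$. Minkowski's inequality gives
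$$\mathrm{SC}_p(\mathbf x,y)\le\mathrm{SC}_p(\mathbf x,0)+(d\delta n)^{1/p}\|y\|\le\Big(1+\Big(\frac{d\delta}{1-d\delta}\Big)^{1/p}\Big)\mathrm{SC}_p(\mathbf x,0).$$

*Robustness.* Let $z$ be optimal, and let $e_1,\dots,e_d$ be the basis. For each $l$, at least $k>\delta n$ agents have $|x_{il}-z_l|\ge|y_l-z_l|$. Each of them has $\|x_i-z\|\ge\|(y_l-z_l)e_l\|$. Summing over coordinates gives $\|y-z\|\le d(\delta n)^{-1/p}\mathrm{OPT}_p(\mathbf x)$. The claim follows from $\mathrm{SC}_p(\mathbf x,y)\le\mathrm{OPT}_p(\mathbf x)+n^{1/p}\|y-z\|$. □

*Proof of Theorem 2.* Unanimity is immediate. If either chosen agent reports $\pi$, the output is $\pi$, which proves the assertion about $n-1$ agents.

For SP, fix the chosen pair and put $\Delta=\|x-x'\|$. We may assume $r>0$, since otherwise the agent at $x$ has cost zero. In both branches of the mechanism, her truthful cost is
$$c=\frac{r\Delta}{r+r'}\le\min\{r,\Delta\}.$$

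Suppose she reports a point at distance $t$ from $x$ and at distance $\tilde r\ge r-t$ from $\pi$. If the mechanism takes its first branch, her cost is $r\ge c$. Otherwise, her cost is
$$\frac{r't+\tilde r\Delta}{r'+\tilde r},$$
a weighted average of $t$ and $\Delta$. This is at least $c$ when $t\ge\min\{r,\Delta\}$. For smaller $t$, it is nondecreasing in $\tilde r$, so it suffices to check $\tilde r=r-t$. In that case,
$$r't+(r-t)\Delta-c(r+r'-t)=tr'\Big(1-\frac{\Delta}{r+r'}\Big)\ge0.$$

Now let $n=2$. Every optimal point $y$ satisfies $\|x-y\|+\|y-x'\|=\Delta$. Otherwise, a point of the segment $[x,x']$ would reduce both distances by a common factor. Hence a correct prediction is always returned. Every possible output has social cost at most $\Delta$, while $\mathrm{OPT}_p=2^{1/p-1}\Delta$. This gives the robustness bound. □

## B Omitted Proofs for Section 4

*Proof of Lemma 2.* We first represent the valuations by points of an ambient space, using the standard embedding into a sup-norm space together with concave conjugation.

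**Ambient points.** Choose $B>0$ with $v+\|\cdot\|\le B$ for all $v\in\mathcal V$. Let $E$ be the space of bounded functions on the dual unit ball of $W$, with the sup norm. Identify $y\in W$ with the function $g\mapsto g(y)$. This embeds $W$ isometrically in $E$. Define
$$a_v(g)=B-\sup_{y\in W}\big(v(y)-g(y)\big).$$
Then $0\le a_v\le B$.

For all $g$ and $y$, we have $a_v(g)-g(y)\le B-v(y)$. Equality holds when $g$ is a supergradient of $v$ at $y$, and such a $g$ has dual norm at most one. Moreover, $g(y)-a_v(g)\le\|y\|\le B-v(y)$. Hence
$$\|a_v-y\|_E=B-v(y)\qquad\text{for all }y\in W.\tag{6}$$

**A first norm.** Index the coordinates of each added block by $\mathcal V\times\{+,-\}$, and put
$$Lh=\sum_v(h_{v,+}-h_{v,-})\,a_v.$$
Then $\|Lh\|_E\le B\|h\|_1$ and $L\mathbf 1=0$. For $\zeta=(y,h_1,\dots,h_n)$, write $T=\sum_i\|h_i\|_1$. Given $\xi>0$, define the norm
$$\nu(\zeta)=\Big\|y+\xi\sum_iLh_i\Big\|_E+T.$$
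It differs from $\|y\|+T$ by at most $\xi BT$.

Given $A>0$, let $z_{i,v}$ have $i$-th block $c=A\mathbf 1+\xi^{-1}e_{v,+}$ and all other components zero. Here $e_{v,+}$ is a coordinate vector, so $\xi Lc=a_v$. Define
$$b_i(\zeta)=\sum_l\min\{A,h_{il}^+\}.$$
Clearly $0\le b_i(\zeta)\le\|h_i\|_1$.

For $z\in W$, the quantity $\nu((z,0))+\nu(\zeta)-\nu((z,0)-\zeta)$ differs from $u_z(y)+\|y\|$ by at most $2\xi BT$. Similarly, by (6), the quantity $\nu(z_{i,v})+\nu(\zeta)-\nu(z_{i,v}-\zeta)$ differs by at most $2\xi BT$ from
$$v(y)+\|y\|+\|c\|_1+\|h_i\|_1-\|c-h_i\|_1=v(y)+\|y\|+2\sum_l\min\{c_l,h_{il}^+\}.$$
The last sum exceeds $b_i(\zeta)$ by at most $1/\xi$, and the two are equal unless $T>A$. Their difference is therefore at most $T/(\xi A)$.

So $\nu$ satisfies both identities in (b) with error at most
$$\Big(2\xi B+\frac{2}{\xi A}\Big)\nu(\zeta).$$
Choose $\xi$ small, and then $A$ large, so that this coefficient is at most $\delta/4$.

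**Symmetry.** An element $\tau\in\Gamma$ acts isometrically on $E$ by $(\tau a)(g)=a(g\circ\tau)$. This extends its action on $W$ and sends $a_v$ to $a_{v\circ\tau^{-1}}$. In every added block, let $\tau$ send the coordinate $(v,\pm)$ to $(v\circ\tau^{-1},\pm)$. The resulting action on $H$ preserves $\nu$ and every $b_i$, and it maps the points $z_{i,v}$ as stated in (c).

**Smoothing.** Given $\delta'>0$, choose a finite $\Gamma$-invariant subset $G$ of the dual unit ball of $\nu$ with $\max_{g\in G}|g|\ge(1-\delta')\nu$. Choose a finite $q>1$ with $|G|^{1/q}\le1+\delta'$, and set
$$\|\zeta\|=\Big(\sum_{g\in G}|g(\zeta)|^q\Big)^{1/q}.$$
This norm is smooth, strictly convex and $\Gamma$-invariant, and it lies between $(1-\delta')\nu$ and $(1+\delta')\nu$.

Replacing $\nu$ by this norm changes $u_z(\zeta)+\|\zeta\|$ by at most $2\delta'(\nu(z)+\nu(\zeta))$. Only finitely many points $z$ occur in (b). A sufficiently small $\delta'$ therefore gives both (a) and (b). □
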